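# On Universal Simulation with a Limited Budget of Random Bits: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of generating $n$ symbols of an unknown finite-alphabet memoryless source, with exactly the right probability law, from $m\ge n$ training symbols and $nR$ random bits. For families whose type probabilities are linearly independent, and for $R$ different from the entropy $H$, Merhav and Weinberger determined the least mutual information between input and output up to an exponentially small term, provided that $\log m=o(n)$. We give a short, self-contained proof of their theorem. One explicit scheme and one estimate cover both $R<H$ and $R>H$, with no random coding, typical sets, or limit theorems.

For the same families, the argument removes the growth condition on $m$ from the achievability result. It also shows that the scheme is exactly optimal, for all sources in the family at once, for all $n\le m$ and every number of random bits.

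**Index Terms:** Universal simulation, mutual information, type classes, systematic sampling.

## 1 Introduction

A simulator turns purely random bits into a sample of a given source. When the source is known, the number of bits required was characterized by Han and Verdú [4], and Han and Hoshi [3] gave a concrete algorithm. Merhav and Weinberger [7] introduced the universal version of the problem. Here the source $P$ is only known to lie in a family $\mathcal P$, and the simulator receives a training sequence $X^m$ along with $k=nR$ random bits. Its output $Y^n$ must obey the law $P$ exactly, while depending on $X^m$ as little as possible.

The main result of [7], Theorem 3 there, concerns memoryless families that satisfy a linear independence assumption. It bounds $I(X^m;Y^n)$ from below by $n(H-R)$ when $R<H$, and by the optimum $I^*$ for unlimited randomness when $R>H$. If $\log m=o(n)$, one scheme attains these bounds up to an exponentially small term. Under further regularity assumptions, and for bounded $m/n$, this term is negligible relative to the bound.

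The lower bound is easy. The rest of the proof in [7] has four components:

1. A count of permutations of type classes, showing that most of them approximate the ideal channel (Lemma 1 and Appendix B there).
2. A test that switches between two schemes, each with its own analysis.
3. Large deviations estimates for the exceptional sets (Lemmas 2 and A.1).
4. An expansion of the expected log-size of a type class, based on a lattice local limit theorem (Appendix A).

The closest later work is the same authors' addendum [8], which offers a concrete scheme as an alternative to the non-constructive first component. As we recall it, that scheme lists a type class lexicographically and lets the random bits choose among widely spaced positions. Our scheme rests on the same idea, which in statistics is Madow's systematic sampling [6], and we claim no credit for it. Our account of [8] is from memory rather than a line-by-line comparison, and priority for any further overlap belongs to that paper.

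Our contribution is an analysis that needs none of the four components. We arrange the sampling so that every probability $q$ of the ideal channel is rounded to a neighboring multiple of $2^{-k}$, and hence is at most $q+2^{-k}$. The two terms of this sum correspond exactly to the two lower bounds. A single application of the Cauchy–Schwarz inequality then bounds the excess in both regimes, uniformly in $m$. Pinsker's inequality takes the place of the local limit theorem.

Section 2 sets up the problem. Section 3 describes the scheme and proves the theorem in full. Section 4, which is not needed for that proof, deduces exact optimality, also for more general information measures.

## 2 Notation, Preliminaries, and Problem Formulation

Let $\mathcal P$ be a family of memoryless sources on a finite alphabet $\mathcal A$, and let $H$ be the entropy of the source $P\in\mathcal P$ under consideration. Logarithms are to base 2. Fix $n\le m$. We write $X=(X_1,\dots,X_m)$ for the training sequence, $X^n$ for its first $n$ symbols, and $Y$ for the output. The letters $x$ and $y$ denote members of $\mathcal A^m$ and $\mathcal A^n$, respectively.

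Let $k=nR$ and $K=2^k$. We regard the $k$ random bits as an integer $U$, uniform on $\{0,\dots,K-1\}$ and independent of $X$. A scheme is a mapping $Y=\phi(X,U)$, and it induces the channel
$$W(y|x)=\frac1K\,\bigl|\{u:\ \phi(x,u)=y\}\bigr|.$$
The requirements of [7] are as follows.

**C1.** $\phi$ does not depend on $P$.

**C2.** $\Pr\{Y=y\}=P(y)$ for all $y\in\mathcal A^n$ and all $P\in\mathcal P$.

**C3.** Subject to C1 and C2, $I(X;Y)$ is minimal for every $P\in\mathcal P$.

The *type class* $T_x$ consists of all $\tilde x\in\mathcal A^m$ such that $P(\tilde x)=P(x)$ for every $P\in\mathcal P$. By this definition, $X$ is uniform on $T$ given $T_X=T$. Since the sources are memoryless, each type class is invariant under permutations of the coordinates.

Let $W^*(y|T)$ be the fraction of the members of $T$ that begin with $y$. This is the conditional law of $X^n$ given $T_X=T$, so
$$\sum_T P(T)\,W^*(y|T)=P(y)\qquad\text{for all }P\in\mathcal P. \tag{1}$$
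The ideal channel of [7] sends $x$ to $y$ with probability $W^*(y|T_x)$. Its mutual information is
$$I^*=\sum_{T,y}P(T)\,W^*(y|T)\log\frac{W^*(y|T)}{P(y)}=I(T_X;X^n). \tag{2}$$

We use two assumptions on the family.

**A1.** *The probabilities $P(T)$ of the type classes $T\subseteq\mathcal A^m$ are linearly independent as functions of $P\in\mathcal P$.*

**A2′.** *Every source in $\mathcal P$ gives positive probability to every letter, and at least one source in $\mathcal P$ is not uniform.*

Assumption A1 is that of [7], while A2′ follows from Assumption A2 of [7]. Indeed, A2 concerns exponential families, whose letter probabilities are positive. It also requires a certain function of the type class to have a nonsingular covariance matrix. If every source were uniform, there would be only one type class, and that matrix would be zero.

Apart from basic properties of entropy, the only information-theoretic result we cite is Pinsker's inequality [2]. We use it in the following form: for distributions $\mu,\nu$ on $\mathcal A$ and any $f:\mathcal A\to[0,1]$,
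$$D(\mu\|\nu)\ge 2(\log e)\,(\boldsymbol E_\mu f-\boldsymbol E_\nu f)^2. \tag{3}$$

## 3 Limited Budget of Random Bits

### 3.1 The Simulation Scheme

Consider a type class $T$ with $N$ members. For each member, write its first $n$ symbols on $K$ cards. Sort the resulting deck of $NK$ cards and deal it, one card at a time in rotation, to the $N$ members of $T$. On input $(x,u)$, output the word on card number $u$ in the hand of $x$.

Formally, let $J:T\to\{0,\dots,N-1\}$ be the lexicographic rank (see [1] for its computation), and number the deck from $0$ to $NK-1$. Card $v$ bears the first $n$ symbols of $J^{-1}(\lfloor v/K\rfloor)$, and $x$ receives the cards $J(x)+uN$, $0\le u<K$. Thus
$$\phi^*(x,u)=\left[J^{-1}\left(\left\lfloor\frac{J(x)+uN}{K}\right\rfloor\right)\right]_1^n, \tag{4}$$
where $[\cdot]_1^n$ keeps the first $n$ symbols.

*Example.* Let $T=\{001,010,100\}$, $n=1$, and $K=2$. The deck is $0,0,0,0,1,1$, and the three hands are $(0,0)$, $(0,1)$, and $(0,1)$.

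### 3.2 Main Theorem

For $R\ne H$, define
$$I_{\min}=\begin{cases}n(H-R)&R<H\\ I^*&R>H.\end{cases}$$

**Theorem 1** *Fix a source $P\in\mathcal P$ and a rate $R\neq H$.*

*(a) If $\mathcal P$ satisfies A1, then every scheme that satisfies C1 and C2 has $I(X;Y)\ge I_{\min}$.*

*(b) The scheme $\phi^*$ satisfies C1 and C2, and for every $m\ge n$ it yields*
$$I(X;Y)\le I_{\min}+\zeta_n,$$
*where $\zeta_n$ does not depend on $m$ and tends to zero exponentially fast in $n$.*

*(c) If $\mathcal P$ satisfies A2′ and $\log m=o(n)$, then $\zeta_n/I_{\min}\to0$. In particular, this holds when $m/n$ is bounded.*

*Comment:* This contains Theorem 3 of [7], which assumes $\log m=o(n)$ in part (b), and A2 with bounded $m/n$ in part (c). The proof of (a) below is a condensed form of the argument in [7]. In (b), the device of bounding $\log(1+z)$ by a small power of $z$ is borrowed from work on resolvability and privacy amplification, such as Hayashi's [5].

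*Proof.* We begin with part (a). By C2, $H(Y)=nH$. Given $X$, the output takes at most $K$ values. Hence $I(X;Y)\ge n(H-R)$.

Next, let $\overline W(y|T)=|T|^{-1}\sum_{x\in T}W(y|x)$. This is the conditional law of $Y$ given $T_X=T$, and by C1 it does not depend on $P$. Condition C2 says that (1) also holds with $\overline W$ in place of $W^*$. By A1, therefore,
$$\overline W(y|T)=W^*(y|T)\qquad\text{for all }T\text{ and }y. \tag{5}$$
It follows that $I(X;Y)\ge I(T_X;Y)=I^*$, which proves (a).

We turn to part (b). Clearly $\phi^*$ satisfies C1. Fix $T$ and $y$, and put $q=W^*(y|T)$. The cards bearing $y$ form a run of $NKq$ consecutive cards. Given $T_X=T$, the selected card $J(X)+UN$ is uniform over the deck, so it bears $y$ with probability $q$. Thus (5) holds for $\phi^*$, and C2 follows from (1). Also, $\ell$ consecutive integers include $\lfloor \ell/N\rfloor$ or $\lceil \ell/N\rceil$ members of each residue class modulo $N$. Hence
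$$K\,W(y|x)\in\{\lfloor Kq\rfloor,\ \lceil Kq\rceil\}\qquad\text{for all }x\in T. \tag{6}$$

Let $Q=W^*(Y|T_X)$, which is positive with probability one. By (6),
$$I(X;Y)=\boldsymbol E\log\frac{W(Y|X)}{P(Y)}\le \boldsymbol E\log\frac{Q+1/K}{P(Y)}.$$
The two lower bounds are obtained by keeping one term of the last numerator:
$$I^*=\boldsymbol E\log\frac{Q}{P(Y)},\qquad n(H-R)=\boldsymbol E\log\frac{1/K}{P(Y)}.$$
Set $\sigma=1$ if $R<H$ and $\sigma=-1$ if $R>H$. Subtracting, we get in both cases
$$I(X;Y)-I_{\min}\le\boldsymbol E\log\bigl(1+(KQ)^\sigma\bigr). \tag{7}$$

To compare $Q$ with $P(Y)$, we show that $\Lambda=Q/P(Y)$ satisfies
$$\boldsymbol E\,\Lambda^{\sigma}\le (n+1)^{|\mathcal A|}. \tag{8}$$
For $\sigma=-1$, (5) gives $\boldsymbol E\,\Lambda^{-1}\le\sum_{T,y}P(T)P(y)=1$. For $\sigma=1$, let $C_y$ be the set of rearrangements of $y$. Both $W^*(\cdot|T)$ and $P$ are constant on $C_y$, so $Q\le1/|C_Y|$ and $\Lambda\le 1/P(C_Y)$. The expectation of $1/P(C_Y)$ is the number of distinct sets $C_y$ of positive probability, which is at most $(n+1)^{|\mathcal A|}$. This proves (8).

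Since the symbols of $Y$ are independent with law $P$,
$$\boldsymbol E\,(KP(Y))^t=\lambda(t)^n,\qquad\text{where}\quad\lambda(t)=\sum_{a:\,P(a)>0}P(a)\bigl(2^RP(a)\bigr)^t.$$
Here $\lambda(0)=1$ and $\lambda'(0)=(R-H)\ln2$. We may therefore fix $s\in(0,\tfrac12]$, depending only on $P$ and $R$, such that $\lambda(2\sigma s)<1$.

For $z\ge0$ we have $(1+z)^s\le1+z^s\le e^{z^s}$, so that $\log(1+z)\le z^s(\log e)/s$. Applying this to (7), with $KQ=\Lambda\cdot KP(Y)$, we obtain
$$\begin{aligned}
I(X;Y)-I_{\min}&\le\frac{\log e}{s}\,\boldsymbol E\bigl\{\Lambda^{\sigma s}\,(KP(Y))^{\sigma s}\bigr\}\\
&\le\frac{\log e}{s}\,\bigl(\boldsymbol E\,\Lambda^{2\sigma s}\bigr)^{1/2}\,\lambda(2\sigma s)^{n/2}\\
&\le\frac{\log e}{s}\,(n+1)^{s|\mathcal A|}\,\lambda(2\sigma s)^{n/2}\ \stackrel{\triangle}{=}\ \zeta_n .
\end{aligned} \tag{9}$$
The second step is the Cauchy–Schwarz inequality. The third uses (8) and Jensen's inequality, which applies because $2s\le1$. Since $\lambda(2\sigma s)<1$, this proves (b).

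For part (c), the case $R<H$ is immediate, since $I_{\min}$ then grows linearly. For $R>H$ we need a lower bound on $I^*$. Choose a non-uniform $P'\in\mathcal P$, and let $f:\mathcal A\to[0,1]$ be a nonconstant affine function of $\log P'(\cdot)$. By A2′, the variance $V$ of $f(X_1)$ under $P$ is positive.

The average $F=m^{-1}\sum_{i=1}^m f(X_i)$ is a function of $P'(X)$, and hence of $T_X$. Given $T_X$, all the $X_i$ have the same law, by permutation invariance. Therefore $\boldsymbol E\{f(X_i)|T_X\}=F$ for every $i$. Using the independence of the $X_i$, and then (3) for the conditional and unconditional laws of $X_i$, we get
$$I^*=I(T_X;X^n)\ge\sum_{i=1}^nI(T_X;X_i)\ge 2n(\log e)\operatorname{Var}F=2V(\log e)\,\frac nm. \tag{10}$$
Thus $\zeta_n/I^*=O(m\zeta_n/n)$, which tends to zero when $\log m=o(n)$. □

As in [7], we have treated $nR$ as an integer. If $k$ is instead $nR$ rounded up or down, the same proof applies with $n(H-R)$ read as $nH-k$ and with $\zeta_n$ multiplied by $2^s$.

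## 4 Extension to Exact Optimality and More General Information Measures

The proof above used only the upper bound in (6). Together with the lower bound, it shows that $\phi^*$ meets Condition C3 exactly.

We state this for the measures of Ziv and Zakai [9], which are also discussed in [7, Section 5.2]. Let $S:(0,\infty)\to\mathbb R$ be convex, with $tS(1/t)\to0$ as $t\to0$, and define
$$I^S(X;Y)=\boldsymbol E\,S\!\left(\frac{P(Y)}{W(Y|X)}\right).$$
The choice $S(t)=-\log t$ gives $I(X;Y)$.

**Theorem 2** *Let $\mathcal P$ satisfy A1, and let $n\le m$ and $k\ge0$ be arbitrary. For every $P\in\mathcal P$ and every $S$ as above, $\phi^*$ minimizes $I^S(X;Y)$ among all schemes that use $k$ random bits and satisfy C1 and C2. In particular, $\phi^*$ satisfies C3.*

*Comment:* The theorem includes the case $R=H$, which Theorem 1 leaves out.

*Proof.* For $y$ with $P(y)>0$, put $g_y(w)=wS(P(y)/w)$ for $w>0$, and $g_y(0)=0$. This function is convex on $[0,\infty)$, since it is a perspective of $S$ and is continuous at $0$. For any scheme that satisfies C1 and C2,
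$$I^S(X;Y)=\sum_TP(T)\sum_{y:\,P(y)>0}\ \frac1{|T|}\sum_{x\in T}g_y\bigl(W(y|x)\bigr). \tag{11}$$

Fix $T$ and $y$, and let $q=W^*(y|T)$ and $j=\lfloor Kq\rfloor$. Let $h$ be the affine function that agrees with $g_y$ at $j/K$ and $(j+1)/K$. By convexity, $g_y\ge h$ outside the open interval between these two points, and hence at every nonnegative multiple of $1/K$. Each $W(y|x)$ is such a multiple, and by (5) their average over $x\in T$ is $q$. Consequently,
$$\frac1{|T|}\sum_{x\in T}g_y\bigl(W(y|x)\bigr)\ge h(q),$$
where the right-hand side does not depend on the scheme. For $\phi^*$, (6) shows that $W(y|x)$ takes only the values $j/K$ and $(j+1)/K$, so equality holds. Thus $\phi^*$ minimizes the term of (11) belonging to each pair $(T,y)$, and therefore the sum. □

## References

[1] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inform. Theory*, vol. 19, pp. 73–77, January 1973.

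[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: John Wiley, 1991.

[3] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inform. Theory*, vol. 43, pp. 599–611, March 1997.

[4] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 752–772, May 1993.

[5] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inform. Theory*, vol. 57, no. 6, pp. 3989–4001, June 2011.

[6] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, pp. 333–354, 1949.

[7] N. Merhav and M. J. Weinberger, "On universal simulation of information sources using training data," *IEEE Trans. Inform. Theory*, vol. 50, no. 1, pp. 5–20, January 2004. Statement numbers refer to the manuscript of September 4, 2002.

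[8] N. Merhav and M. J. Weinberger, "Addendum to 'On universal simulation of information sources using training data'," *IEEE Trans. Inform. Theory*, vol. 51, no. 9, September 2005.

[9] J. Ziv and M. Zakai, "On functionals satisfying a data-processing theorem," *IEEE Trans. Inform. Theory*, vol. 19, no. 3, pp. 275–283, May 1973.
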